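# Rational Sums of Squares Modulo Gradient Ideals from a Single Polynomial Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magron, Safey El Din and Vu proved that a polynomial with rational coefficients, which attains its infimum and whose gradient ideal is zero-dimensional and radical, is non-negative exactly when it is a rational sum of squares modulo that ideal. Earlier proofs either invoke another sums-of-squares theorem over the rationals, or construct a positive definite Gram matrix, round it and factor it.

We give a short proof which does neither. After multiplication by one square, the non-zero values of the polynomial at its critical points lie in the right half-plane. The certificate is then read off from the odd part of an explicit univariate polynomial with positive coefficients. The deepest result used is Hilbert's Nullstellensatz.

## 1. Introduction

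Let $\mathbb Q[\boldsymbol x]$ be the ring of polynomials with rational coefficients in $\boldsymbol x=(x_1,\dots,x_n)$. Given $f\in\mathbb Q[\boldsymbol x]$, we look for an identity

$$f=\sum_{k=1}^{s}c_kq_k^2+\sum_{i=1}^n\phi_i\frac{\partial f}{\partial x_i},\qquad c_k\in\mathbb Q_{>0},\quad q_k,\phi_i\in\mathbb Q[\boldsymbol x].\tag{1.1}$$

This is called a rational *sum of squares (SOS) decomposition of $f$ modulo its gradient ideal*. When $f$ has a global minimizer, it is an exact certificate of non-negativity.

**Prior works.** Parrilo [12] obtained such identities over $\mathbb R$, for zero-dimensional radical ideals, by interpolating square roots. Nie, Demmel and Sturmfels [11] treated radical gradient ideals of any dimension. Passing from $\mathbb R$ to $\mathbb Q$ is not automatic: Scheiderer [15] found rational polynomials which are SOS over $\mathbb R$ but not over $\mathbb Q$.

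The existence of (1.1) for zero-dimensional radical gradient ideals is the main theorem of Magron, Safey El Din and Vu [10, Theorem 3.1]. We know three routes to it.

The proof in [10] changes coordinates by a separating linear form and applies the Shape Lemma, so that the critical points lie on a polynomial curve. It then uses the theorem of Landau and Pourchet [7, 14] that non-negative polynomials in $\mathbb Q[t]$ are rational SOS. Recent certificates under weaker hypotheses also rest on this univariate theorem; see [3].

Krick, Mourrain and Szanto [6] in one variable, and Baldi, Krick and Mourrain [2] in general, give a direct argument for zero-dimensional ideals. They modify Parrilo's decomposition to make its Gram matrix positive definite. They then move this matrix to a rational point of an affine space, as in [13], and factor it. A further reduction deals with the zeros of $f$.

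Finally, one can split the quotient algebra into number fields and quote the theorem that totally positive elements of a number field are sums of squares [8, 1]. That theorem contains the whole difficulty, and its usual proof goes through the theory of ordered fields.

**Contributions.**

- We prove [10, Theorem 3.1] by substituting one polynomial into the elementary identity (3.3). No earlier result on sums of squares is used, and there are no Gröbner bases, changes of coordinates, Gram matrices or orderings of fields. The same identity takes care of the zeros of $f$.
- The proof gives the certificate in closed form, with one square for each complex critical point at which $f\ne0$. For Scheiderer's polynomial, it yields three squares which can be computed by hand.

The ingredients have precedents. The interpolation of square roots is Parrilo's [12]. Separating the even and odd parts of an annihilating polynomial is an old device for elements whose conjugates are all real and positive. We take it from Hillar and Nie [5], who apply it to positive semidefinite matrices. It is also classical, in stability theory, that a monic real polynomial with all its roots in the open left half-plane has positive coefficients. Our point is that multiplying $f$ by one square makes this device work at all critical points at once, including the non-real ones. We have not consulted Landau's note [8] and claim no priority in the special case of a number field.

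**Structure of the paper.** Section 2 lists the textbook facts we need. Section 3 contains the proof, followed by remarks and two examples.

## 2. Preliminaries

For $f\in\mathbb Q[\boldsymbol x]$, the *gradient ideal* and the *gradient variety* are

$$\mathcal I=\Big\langle\frac{\partial f}{\partial x_1},\dots,\frac{\partial f}{\partial x_n}\Big\rangle\subseteq\mathbb Q[\boldsymbol x],\qquad V=\{z\in\mathbb C^n:\nabla f(z)=0\}.$$

We write $\equiv$ for congruence modulo $\mathcal I$. The ideal is *zero-dimensional* if $V$ is finite, and *radical* if $g^k\in\mathcal I$ implies $g\in\mathcal I$.

In [10] the gradient ideal is generated in $\mathbb R[\boldsymbol x]$. That ideal meets $\mathbb Q[\boldsymbol x]$ in $\mathcal I$, since a rational linear system with a real solution has a rational one. So if it is radical, then so is $\mathcal I$.

Hilbert's Nullstellensatz [9, Ch. IX, §1] says that if $g\in\mathbb Q[\boldsymbol x]$ vanishes at all complex zeros of an ideal $\mathcal J\subseteq\mathbb Q[\boldsymbol x]$, then some power of $g$ lies in $\mathcal J$. For $\mathcal I$ zero-dimensional and radical, we use the following three facts.

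**(N)** *If $g\in\mathbb Q[\boldsymbol x]$ vanishes on $V$, then $g\equiv0$. If $g$ has no zero on $V$, then $g$ is invertible modulo $\mathcal I$.* These are the Nullstellensatz for $g$ and $\mathcal I$, and for $1$ and $\mathcal I+\langle g\rangle$.

**(G)** *The points of $V$ have algebraic coordinates, and $\operatorname{Gal}(\overline{\mathbb Q}/\mathbb Q)$ permutes them.* Indeed, $V$ is defined by rational equations, and $\mathbb Q[\boldsymbol x]/\mathcal I$ has finite dimension [4, Ch. 5, §3].

**(L)** *Every function $\rho:V\to\mathbb C$ with $\rho(\bar z)=\overline{\rho(z)}$ is the restriction of a real polynomial.* Take a complex Lagrange interpolant and replace its coefficients by their real parts.

## 3. Rational SOS modulo gradient ideals

### 3.1. Existence of the decomposition

**Theorem 3.1** (Magron, Safey El Din and Vu [10]). *Suppose that $f\in\mathbb Q[\boldsymbol x]$ satisfies:*

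*a) $f$ attains its infimum on $\mathbb R^n$;*

*b) its gradient ideal $\mathcal I$ is zero-dimensional and radical.*

*Then $f\ge0$ on $\mathbb R^n$ if and only if $f$ has a decomposition (1.1).*

*Proof.* Assume that $f\ge 0$ on $\mathbb R^n$. Let $W=\{z\in V:f(z)\neq0\}$ and $m=\#W$.

**Step 1: move the values into the right half-plane.** For $z\in W$, choose a square root $\rho(z)$ of $1/f(z)$, with $\rho(\bar z)=\overline{\rho(z)}$. This is possible because $f>0$ at the real points of $W$. Put $\rho=1$ on $V\setminus W$.

By (L), $\rho$ is the restriction of a real polynomial $p$. Thus $p$ has no zero on $V$, and $fp^2=1$ on $W$. Since $V$ is finite, replacing the coefficients of $p$ by sufficiently close rationals gives $q\in\mathbb Q[\boldsymbol x]$, with no zero on $V$, such that $u:=fq^2$ satisfies

$$\operatorname{Re}u>0\ \text{ on }W,\qquad u=0\ \text{ on }V\setminus W.\tag{3.1}$$

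**Step 2: form a polynomial with positive coefficients.** Set

$$P(t)=\prod_{z\in W}\big(t+u(z)\big).\tag{3.2}$$

Its coefficients are rational, because the Galois group in (G) permutes $W$ and hence the factors. They are positive by (3.1), because a real point contributes the factor $t+u(z)$, and a pair of conjugate points contributes $t^2+2\operatorname{Re}u(z)\,t+|u(z)|^2$.

Hence $P(t)^2=\sum_{j=0}^{2m}a_jt^j$ with all $a_j\in\mathbb Q_{>0}$, and

$$tP(t)^2-tP(-t)^2=\sum_{k=1}^m2a_{2k-1}\,t^{2k}.\tag{3.3}$$

**Step 3: substitute $t=u$.** The polynomial $P(-u)$ vanishes on $W$, and $u$ vanishes on $V\setminus W$. So $uP(-u)^2\equiv0$ by (N), and (3.3) becomes

$$f\cdot\big(qP(u)\big)^2\equiv\sum_{k=1}^m2a_{2k-1}\,u^{2k}.$$

The roots of $P$ have negative real part, whereas $\operatorname{Re}u\ge0$ on $V$. Therefore $qP(u)$ has no zero on $V$, and by (N) it has an inverse $h\in\mathbb Q[\boldsymbol x]$ modulo $\mathcal I$. Multiplying by $h^2$ gives

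$$\boxed{\,f\equiv\sum_{k=1}^m2a_{2k-1}\,\big(hu^k\big)^2\,}\tag{3.4}$$

which is a decomposition (1.1). (If $W$ is empty, then $P=1$ and the sum is empty.)

Conversely, suppose that (1.1) holds. By a), $f$ has a global minimizer $x^\star$. The gradient vanishes there, so $\min f=f(x^\star)=\sum_kc_kq_k(x^\star)^2\ge0$. ∎

**Remark 3.2.** Steps 1–3 apply to any zero-dimensional radical ideal and any $f$ which is non-negative at its real zeros. They also work with any subfield of $\mathbb R$ in place of $\mathbb Q$. This recovers the existence statement of [2, Corollary B] without inequality constraints. As in [2], at most $\#V$ squares are needed. Applied to a maximal ideal of $\mathbb Q[t]$, the argument proves the number-field theorem quoted in the introduction.

**Remark 3.3.** In [6, 2], radicality is weakened to the condition $f\in\mathcal I+\langle f^2\rangle$ by means of Hensel lifting. Here it suffices to replace $P$ by a power $P^N$, at the price of more squares. Indeed, radicality was used only to get $uP(-u)^2\equiv0$. The Nullstellensatz gives $(fP(-u))^{2N}\equiv0$ for large $N$, and $f\equiv bf^2$ implies $f\equiv b^{2N-1}f^{2N}$. Hence $uP(-u)^{2N}\equiv0$.

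### 3.2. Explicit certificates

The first example shows the role of Step 1.

**Example 3.4.** For $f=x^4+2x^2$ we have $V=\{0,\pm i\}$, $W=\{\pm i\}$ and $f(\pm i)=-1$. Taking $q=1$ would give $P=(t-1)^2$, which has a negative coefficient. Taking $q=1+x+x^2$ gives $u(\pm i)=1$ and $P=(t+1)^2$. Then (3.4) reads $f\equiv8(hu)^2+8(hu^2)^2$.

If all non-zero critical values already have positive real part, one can take $q=1$ and no approximation is needed. This happens for the version of Scheiderer's polynomial studied in [10].

**Example 3.5.** The polynomial

$$f=x_1^4+x_1x_2^3+x_2^4+3x_1^2x_2+4x_1x_2^2+2x_1^2-x_1-x_2+1$$

is non-negative but is not SOS in $\mathbb Q[x_1,x_2]$ [15]. It is the product of the four factors $x_1+\alpha x_2-\alpha^2$, where $\alpha^4-\alpha+1=0$.

The six points $(-\alpha\beta,\alpha+\beta)$ where two factors vanish are critical points with value $0$. Substitution shows that the three points $(-\theta^2,\theta)$ with $4\theta^3=-1$ are critical too. Their values are

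$$1+\sigma+\sigma^2=\frac{\gamma}{1-\sigma},\qquad\text{where }\ \sigma=-\frac{3\theta}{4},\quad\gamma=1-\sigma^3=\frac{229}{256}.$$

The partial derivatives are cubics with coprime leading forms. By Bézout's theorem, these nine points make up $V$ and are simple, so $\mathcal I$ is radical.

Since $|\sigma|<1$, the three non-zero values have positive real part. We take $q=1$ and find

$$P(t)=t^3+3t^2+3\gamma t+\gamma^2,\qquad(a_1,a_3,a_5)=\big(6\gamma^3,\ 2\gamma(\gamma+9),\ 6\big).$$

Only the values of $h$ on $W$ matter in (3.4). On $W$ we have $P(-f)=0$, and so $P(f)=2(3f^2+\gamma^2)$. The identity

$$(3t^2+\gamma^2)\big(3t^2-9t+\gamma(9-\gamma)\big)=\gamma^3(9-\gamma)-9tP(-t)$$

then shows that $2h$ agrees on $W$ with

$$H=\frac{3f^2-9f+\gamma(9-\gamma)}{\gamma^3(9-\gamma)}.$$

The resulting certificate is

$$f\equiv3\gamma^3\,(Hf)^2+\gamma(\gamma+9)\,(Hf^2)^2+3\,(Hf^3)^2.$$

## Conclusions and perspectives

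The rational certificates of [10] follow from one rational approximation, the identity (3.3), and one inversion modulo the gradient ideal. We have treated their existence only. It remains to estimate the bit size of (3.4) and to compare it with the bounds of [10] and [2].
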